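\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\CSP}{CSP}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\rs}{rs}
\DeclareMathOperator{\capa}{cap}

\title{Constraint satisfaction over Henson graphs\\ and the Ruzsa--Szemer\'edi problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Gamma$ be a structure with finitely many relations, all first-order definable in a Henson graph. We show that either the constraint satisfaction problem of $\Gamma$ can be solved in time $2^{O(n\log n)}$ on $n$ variables, or every instance of 1-in-3-SAT with $m$ clauses can be encoded in it using only $\sqrt m\cdot 2^{O(\sqrt{\log m})}$ variables. For the random graph we prove an analogous alternative, with a reduction that uses $O(\sqrt m)$ variables. Assuming that 3-SAT has no algorithm with running time $2^{O(m^{1-\varepsilon})}$, it follows that over any countably infinite homogeneous graph the optimal running time of such a problem is polynomial, $2^{n^{1\pm o(1)}}$, or $2^{n^{2-o(1)}}$.

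Over the Henson graphs, encodings with $O(\sqrt m)$ variables need not exist. For the relation $E(x,y)\vee E(u,v)$ on the universal triangle-free graph, we prove unconditionally that the number of clauses that can be encoded with $n$ variables is the Ruzsa--Szemer\'edi function $\rs(n)$, up to a factor $O(\log^2(n^2/\rs(n)))$.
\end{abstract}

\section{Introduction}

\subsection{Constraint satisfaction problems}
An instance of the \emph{constraint satisfaction problem} $\CSP(\Gamma)$ of a relational structure $\Gamma$ is a conjunction of atomic formulas, called \emph{constraints}. The task is to decide whether it is satisfiable in $\Gamma$. If $\Gamma$ is finite, exhaustive search solves instances with $n$ variables in time $2^{O(n)}$. If $\Gamma$ is infinite, the number of essentially different assignments can be much larger, and NP-completeness says little about the time that is needed. We measure this time by the \emph{exponent}
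\[
e(\Gamma):=\inf\{\alpha>0 \mid \CSP(\Gamma)\text{ can be solved in time }2^{O(n^\alpha)}\}.
\]

Lower bounds on $e(\Gamma)$ require an assumption. Ours is the hypothesis SH studied in~\cite{BDF}: there is no $\varepsilon>0$ for which 3-SAT with $m$ clauses can be solved in time $2^{O(m^{1-\varepsilon})}$. We do not use the stronger exponential time hypothesis, on whose status we refer to the same paper. Statements in which SH is not mentioned are unconditional.

\subsection{Homogeneous graphs and their reducts}
By the theorem of Lachlan and Woodrow~\cite{LW}, a countably infinite homogeneous graph is, up to complementation, the random graph, the $K_k$-free \emph{Henson graph} $(H_k,E)$ for some $k\geq3$, or a disjoint union of cliques of equal size. A \emph{reduct} of such a graph is a structure on the same domain whose relations are first-order definable in it. \emph{All reducts in this article have a finite signature.}

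Bodirsky, Martin, Pinsker, and Pongr\'acz~\cite{BMPP}, building on~\cite{BK,BW,BP}, proved that the CSP of each of these reducts is in P or NP-complete. Their hardness reductions spend a constant number of variables on each clause of a Boolean formula, and so yield $e(\Gamma)\geq1$ under SH. Enumerating all graphs on the variables yields $e(\Gamma)\leq2$. We determine, for every reduct, how far the lower bound can be raised.

Running times in terms of $n$ have been studied for reducts of equality by Jonsson and Lagerkvist~\cite{JL}; there, time $2^{O(n\log n)}$ always suffices. Reductions from $m$ clauses to $O(\sqrt m)$ vertices are known for individual graph problems, such as list edge colouring~\cite{KS}. We know of no earlier classification of the exponents for the random graph or for a Henson graph.

To reach exponent 2, a reduction has to store a Boolean variable in each of almost quadratically many pairs of vertices. In a Henson graph this conflicts with the forbidden clique, since densely packed gadgets create cliques that belong to none of them. The effect is visible in the relations
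\[
D_j(x_1,y_1,\dots,x_j,y_j)\ :\Leftrightarrow\ E(x_1,y_1)\vee\dots\vee E(x_j,y_j).
\]
The relation $D_2$ is the example given in~\cite{BMPP} of a constraint that is tractable over the random graph and hard over the Henson graphs. Over $(H_3,E)$ it will lead us to a classical problem of extremal combinatorics.

\subsection{Results}
The injective solutions of a single constraint induce a family of graphs on the variables of that constraint. We call the families that arise in this way the \emph{graph families} of $\Gamma$; constraints with repeated variables are included. Boolean operations act on graphs with a common vertex set pair by pair, so that, for example, $\min$ is intersection.

\begin{definition}\label{def:tame}
A reduct is \emph{degenerate} if it has an endomorphism whose image is a clique or an independent set. A reduct of a Henson graph is \emph{tame} if it is degenerate or all its graph families are closed under $\min$. A reduct of the random graph is \emph{tame} if it is degenerate or one of the four operations $\min$, $\max$, majority, and minority preserves all its graph families. The other reducts of these graphs are \emph{wild}.
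\end{definition}

A \emph{formula} will mean an instance of positive 1-in-3-SAT. An instance $\Phi$ of $\CSP(\Gamma)$ \emph{encodes} a formula $\theta$ if one can assign a pair $e_p$ of variables of $\Phi$ to each variable $p$ of $\theta$ so that the truth assignments ``$p$ is true iff $e_p$ is mapped to an edge'', taken over all solutions of $\Phi$, are precisely the solutions of $\theta$.

\begin{theorem}\label{thm:henson}
Let $\Gamma$ be a reduct of $(H_k,E)$, where $k\geq3$. If $\Gamma$ is tame, then $\CSP(\Gamma)$ can be solved in time $2^{O(n\log n)}$. If $\Gamma$ is wild, then every formula with $m$ clauses is encoded by an instance with $\sqrt m\cdot2^{O(\sqrt{\log m})}$ variables, which can be computed in polynomial time.
\end{theorem}

\begin{theorem}\label{thm:random}
Let $\Gamma$ be a reduct of the random graph. If $\Gamma$ is tame, then $\CSP(\Gamma)$ can be solved in time $2^{O(n\log n)}$. If $\Gamma$ is wild, then from a formula with $m$ clauses one can compute in polynomial time an equisatisfiable instance with $O(\sqrt m)$ variables. If moreover all automorphisms of $\Gamma$ preserve $E$, then this instance encodes the formula.
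\end{theorem}

\begin{corollary}\label{cor:main}
Assume SH, and let $\Gamma$ be a reduct of a countably infinite homogeneous graph. Then $e(\Gamma)=0$ if $\CSP(\Gamma)$ is in P, $e(\Gamma)=2$ if $\Gamma$ is a wild reduct of the random graph or of a Henson graph, and $e(\Gamma)=1$ in all other cases.
\end{corollary}

The assumption cannot be weakened: for each wild $\Gamma$, the equation $e(\Gamma)=2$ is equivalent to SH.

We next ask whether the extra factor in Theorem~\ref{thm:henson} is needed. Let the \emph{capacity} $\capa_\Gamma(n)$ be the largest $m$ such that every formula with at most $m$ clauses is encoded by an instance of $\CSP(\Gamma)$ with at most $n$ variables. Counting solutions gives $\capa_\Gamma(n)=O(n^2)$. Let $\rs(n)$ be the largest number of triangles in a graph on $n$ vertices in which every edge lies in exactly one triangle. Determining $\rs(n)$ is the $(6,3)$-problem. Ruzsa and Szemer\'edi~\cite{RS} proved, using Behrend's construction~\cite{Beh}, that
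\begin{equation}\label{eq:rs}
n^2/2^{O(\sqrt{\log n})}\ \leq\ \rs(n)\ =\ o(n^2).
\end{equation}
Put $\ell(n):=\log_2(n^2/\rs(n))$, and note that $\rs(n)\ell(n)^2=o(n^2)$.

\begin{theorem}\label{thm:rs}\leavevmode
\begin{enumerate}
\item[(a)] Let $\Gamma$ be a reduct of $(H_3,E)$ each of whose relations is defined by a conjunction of conditions on at most three variables and of disjunctions of two literals of the form $E(x,y)$ or $\neg E(x,y)$. Then $\capa_\Gamma(n)=O(\rs(n)\ell(n)^2)$, and $\CSP(\Gamma)$ can be solved in time $2^{O(\rs(n)\ell(n)^2)}$.
\item[(b)] The reduct $(H_3,D_2)$, to which (a) applies, has capacity $\Omega(\rs(n))$.
\item[(c)] For $k\geq3$ and $j\geq2$ with $(k,j)\neq(3,2)$, the reduct $(H_k,D_j)$ has capacity $\Theta(n^2)$.
\item[(d)] Every Henson graph has a wild reduct of capacity $o(n^2)$.
\end{enumerate}
\end{theorem}

Thus the bound in Theorem~\ref{thm:henson} cannot be lowered to $O(\sqrt m)$ for any $k$. Lowering it to $\sqrt m\cdot2^{o(\sqrt{\log m})}$ for $k=3$ would give $\rs(n)\geq n^2/2^{o(\sqrt{\log n})}$.

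Our methods also apply to the problem \textsc{Monochromatic Triangle} of Garey and Johnson~\cite{GJ}, which asks whether the edges of a given graph can be coloured with two colours so that no triangle is monochromatic.

\begin{corollary}\label{cor:mono}
On graphs with $n$ vertices, \textsc{Monochromatic Triangle} can be solved in time $2^{O(\rs(n)\ell(n)^2)}$. Assuming SH, it cannot be solved in time $2^{O(n^{2-\varepsilon})}$ for any $\varepsilon>0$.
\end{corollary}

\subsection{The strategy}

\subsubsection{Lower bounds}
Primitive positive definitions introduce new variables for every constraint, and they do not preserve the exponent (see Section~\ref{sect:discussion}). We work with definitions whose witnesses can be chosen distinct, because different gadgets of this kind can share vertices. We obtain them by applying the polymorphism analysis of~\cite{BMPP,BP} to the injectivization of $\Gamma$.

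Over the random graph it then suffices to pack the gadgets so that they do not share pairs. A harmonious colouring does this; such colourings were used for a similar purpose in~\cite{ALSZ}. Over the Henson graphs we must also avoid new triangles. Behrend's construction is the standard tool for packing edge-disjoint cliques in this way~\cite{RS,EFR}, and Dell and van Melkebeek~\cite{DvM} have used it in complexity lower bounds. Our gadgets, however, must overlap in the edges prescribed by an arbitrary formula. We route the formula through a Bene\v{s} network, after which its constraints are translates of a small number of shapes. We then build one packing for each shape, in such a way that the packings fit together.

\subsubsection{Upper bounds}
We cover the triangle-free graphs by few subcubes whose undetermined pairs contain no triangle. Inside such a subcube, triangle-freeness is a 2-SAT condition. Balogh and Pet\v{r}\'i\v{c}kov\'a~\cite{BaP} used containers and the removal lemma in a related way to count maximal triangle-free graphs. To get a bound in terms of $\rs(n)$ itself, we use the number of Ruzsa--Szemer\'edi systems as a potential function. This adapts the counting of shattered sets by which Alon, Hanneke, Holzman, and Moran~\cite{AHHM} disambiguate partial concept classes.

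\subsection{Overview}
Section~\ref{sect:prelims} states the results that we quote. Section~\ref{sect:inj} treats tame reducts and produces gadgets for wild ones. Theorems~\ref{thm:henson}, \ref{thm:rs}, and~\ref{thm:random} are proved in Sections~\ref{sect:henson}, \ref{sect:capacity}, and~\ref{sect:random}, respectively. The corollaries follow in Section~\ref{sect:summary}, and Section~\ref{sect:outlook} lists open problems.

\section{Preliminaries}\label{sect:prelims}

\subsection{General notational conventions}
We write $N(x,y)$ for $\neg E(x,y)\wedge x\neq y$, and \emph{pp} for primitive positive. Running times are stated up to a factor polynomial in the input length. Constants in $O$-notation may depend on $\Gamma$.

An assignment $f$ of vertices to variables \emph{induces} the graph on the variables in which $xy$ is an edge iff $E(f(x),f(y))$. Its \emph{kernel} is the partition of the variables according to their values. By homogeneity, the kernel and the induced graph determine which constraints $f$ satisfies. We write $\Sol(\Phi)$ for the set of graphs induced by the solutions of an instance $\Phi$.

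\subsection{Henson graphs and the random graph}
The finite induced subgraphs of $(H_k,E)$ are the $K_k$-free graphs, and those of the random graph are all finite graphs. Both classes are closed under \emph{free amalgamation}, that is, under gluing two graphs along a common induced subgraph without adding edges. Every embedding of an induced subgraph of a member of the class extends to an embedding of that member.

A tuple is \emph{injective} if its entries are distinct, and a relation is injective if all its tuples are. Let $H$ consist of the injective tuples $(x_1,y_1,x_2,y_2,x_3,y_3)$ that span exactly one edge, this edge being one of the pairs $x_iy_i$.

An injective operation on the graph has \emph{behaviour} $g$, for a Boolean operation $g$, if it sends injective tuples inducing graphs $G_1,\dots,G_r$ to a tuple inducing $g(G_1,\dots,G_r)$.

\begin{theorem}[{\cite[Propositions 3.1 and 3.9, Lemma 3.3]{BMPP}}]\label{thm:BMPP}
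Let $\Gamma$ be a reduct of $(H_k,E)$.
\begin{enumerate}
\item If $\Gamma$ is not degenerate, then $E$ and $N$ are pp-definable in $\Gamma$.
\item If $E$ and $N$ are pp-definable in $\Gamma$, then $H$ is pp-definable in $\Gamma$ or $\Gamma$ has an injective polymorphism of behaviour $\min$.
\end{enumerate}
\end{theorem}

To \emph{switch} a graph is to exchange edges and non-edges across a cut.

\begin{theorem}[{\cite[Sections 6 and 7]{BP}}, using~\cite{Tho}]\label{thm:BP}
Let $\Gamma$ be a reduct of the random graph.
\begin{enumerate}
\item If $\Gamma$ is not degenerate, then it is a model-complete core. Moreover, there is a subset of $\{\text{complementation},\text{switching}\}$ such that two injective tuples lie in the same orbit of $\Aut(\Gamma)$ iff their graphs can be transformed into each other by operations from this subset.
\item If $E$ and $N$ are pp-definable in $\Gamma$, then $H$ is pp-definable in $\Gamma$ or $\Gamma$ has an injective polymorphism of behaviour $\min$, $\max$, majority, or minority.
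\end{enumerate}
\end{theorem}

In an $\omega$-categorical model-complete core, all orbits of tuples are pp-definable~\cite{Bod}.

\subsection{Boolean constraints}
For $B\subseteq\{0,1\}^3$, a \emph{$B$-formula} is a conjunction of clauses $B(p,q,r)$, in which variables may repeat. Our formulas are the case $B=\{100,010,001\}$. For this relation, and for the not-all-equal relation, the usual reductions from 3-SAT increase the number of clauses by a constant factor. A conjunction of Boolean constraints of bounded arity that are all preserved by the same one of $\min$, $\max$, majority, and minority can be solved in polynomial time~\cite{Sch}.

\section{Injective definitions}\label{sect:inj}

In this section $\Gamma$ is a reduct of a Henson graph or of the random graph.

\subsection{Tame reducts}

\begin{proposition}\label{prop:tame}
If $\Gamma$ is tame, then $\CSP(\Gamma)$ can be solved in time $2^{O(n\log n)}$.
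\end{proposition}
\begin{proof}
Try each of the at most $n^n$ kernels, identify the variables accordingly, and look for an injective solution. If $\Gamma$ is degenerate, then a satisfiable instance has a solution inside a clique or an independent set, so only two graphs need to be tested per kernel.

Otherwise, introduce a Boolean variable for every pair of variables. Each constraint becomes a Boolean constraint whose relation is a graph family of $\Gamma$. Over $(H_k,E)$, add for every set of $k$ variables the negative clause stating that it is not a clique; these clauses are preserved by $\min$. All Boolean constraints are now preserved by the operation from Definition~\ref{def:tame}, so they can be solved in polynomial time.
\end{proof}

\subsection{Gadgets for wild reducts}

\begin{definition}
A pp-definition $\exists\bar y\,\phi(\bar x,\bar y)$ of an injective relation $R$ is \emph{injective} if every tuple of $R$ extends to an injective solution of $\phi$.
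\end{definition}

Suppose that an instance has an injective solution, and that we replace a constraint $R(\bar x)$ by such a $\phi(\bar x,\bar y)$ with new variables $\bar y$. By free amalgamation over $\bar x$, the solution extends to an injective solution of the new instance. In particular, injective definitions can be composed.

\begin{lemma}\label{lem:orbit}
If an orbit of injective tuples under $\Aut(\Gamma)$ is pp-definable in $\Gamma$, then it has an injective definition in $\Gamma$.
\end{lemma}
\begin{proof}
Fix a tuple of the orbit and witnesses for it, and identify variables that have equal values. No two free variables are identified. The new formula defines a non-empty invariant subset of the orbit, hence the whole orbit. Automorphisms carry the injective solution for the fixed tuple to injective solutions for all others.
\end{proof}

As in~\cite{BP,BMPP}, the \emph{injectivization} $\inj(\Gamma)$ has one relation for each atomic formula over $\Gamma$, consisting of the injective solutions of that formula. Let $\Gamma^*:=(\inj(\Gamma),E,N)$.

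\begin{lemma}\label{lem:star}
Every non-empty injective relation $R$ that is pp-definable in $\Gamma^*$ has an injective definition in $(\Gamma,E,N)$.
\end{lemma}
\begin{proof}
Take a pp-definition of $R$ in $\Gamma^*$ and eliminate its equalities by substitution, which is possible because $R$ is injective and non-empty. Let $f$ be a solution extending a tuple $a\in R$. The graph induced by $f$ maps homomorphically to the base graph, so it is $K_k$-free in the Henson case. Hence it has an embedding $f'$ into the base graph that extends $a$. All relations of $\Gamma^*$ are injective, so on the variables of any one constraint, $f$ and $f'$ are both injective and induce the same graph. Thus $f'$ is a solution, and the definition is injective.

It remains to define the relations of $\inj(\Gamma)$. The relation belonging to the atomic formula $\phi(x_1,\dots,x_r)$ is defined by
\[
\phi(x_1,\dots,x_r)\wedge\bigwedge_{i<j}\exists z_{ij}\,\bigl(E(x_i,z_{ij})\wedge N(x_j,z_{ij})\bigr).
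\]
This definition is injective, since $z_{ij}$ can be a new vertex adjacent only to $x_i$.
\end{proof}

Let $S$ consist of the injective tuples $(x_1,y_1,x_2,y_2)$ whose edge set is empty or equals $\{x_1y_1,x_2y_2\}$.

\begin{proposition}\label{prop:gadgets}
If $\Gamma$ is wild, then $H$ and $S$ have injective definitions in $(\Gamma,E,N)$. If $\Gamma$ is a wild reduct of a Henson graph, then they have injective definitions in $\Gamma$.
\end{proposition}
\begin{proof}
If $\Gamma^*$ has an injective polymorphism of behaviour $g$, then $g$ preserves the graph families of $\Gamma$. Since $\Gamma$ is wild, the second part of Theorem~\ref{thm:BMPP} or~\ref{thm:BP} shows that $H$ is pp-definable in $\Gamma^*$. So is $S$, by
\[
\exists u,v,u',v'\,\bigl(H(x_1,y_1,u,v,u',v')\wedge H(x_2,y_2,u,v,u',v')\bigr)\wedge\bigwedge_{z\in\{x_1,y_1\},\,z'\in\{x_2,y_2\}}N(z,z').
\]
Now apply Lemma~\ref{lem:star}. In the Henson case, $E$ and $N$ are pp-definable orbits of $\Aut(\Gamma)$ by Theorem~\ref{thm:BMPP}, so Lemma~\ref{lem:orbit} eliminates them.
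\end{proof}

\section{Encodings over Henson graphs}\label{sect:henson}

Fix $B\subseteq\{0,1\}^3$ and a $B$-formula $\theta$ with $m\geq2$ clauses. Let $s$ be the least integer with $2^{2s^2}\geq4m$, and put
\[
W:=\{0,\dots,2^s-1\}^s\subseteq\mathbb Z^s,\qquad I:=W\times W.
\]
Then $s=O(\sqrt{\log m})$ and $|W|\leq\sqrt m\cdot2^{O(s)}$. We call the elements of $I$ \emph{indices}. Binary expansion identifies them with the strings of $2s^2$ bits. If two indices differ in at most one bit, then their difference in $\mathbb Z^{2s}$ is one of $O(s^2)$ vectors.

\subsection{Routing}

\begin{lemma}\label{lem:route}
One can compute in polynomial time a conjunction $\Psi$ of $B$-clauses and equations between Boolean variables with the following properties.
\begin{enumerate}
\item The solutions of $\theta$ are the restrictions of the solutions of $\Psi$ to a designated set of variables.
\item Every variable of $\Psi$ is a pair consisting of a \emph{layer} and an index. There are $O(s^2)$ layers, and each has a colour in $\{1,2,3,4\}$.
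\item The variables of a constraint lie in layers of distinct colours, and their indices differ from that of the first variable in at most one bit.
\end{enumerate}
\end{lemma}
\begin{proof}
Give each clause of $\theta$ its own string $w$ of $2s^2-2$ bits, and give its three occurrences of variables the indices $i_1=00w$, $i_2=01w$, and $i_3=10w$. Let $\sigma$ be a permutation of $I$ that permutes the occurrences of each variable cyclically and fixes the unused indices. Put $L:=4s^2-1$. By the rearrangeability of the Bene\v{s} network~\cite{Ben,Wak}, one can compute in polynomial time permutations $\sigma_0=\mathrm{id},\sigma_1,\dots,\sigma_L=\sigma$ of $I$ such that $\sigma_j(i)$ and $\sigma_{j+1}(i)$ always differ in at most one bit.

Take the elements of $\mathbb Z/L\mathbb Z$ as layers, and impose the equations
\[
(j,\sigma_j(i))=(j+1,\sigma_{j+1}(i))\qquad(0\leq j<L,\ i\in I).
\]
Their effect on layer $0$ is precisely that $(0,i)=(0,\sigma(i))$ for all $i$, that is, that all occurrences of a variable agree. Add three layers $\alpha_1,\alpha_2,\alpha_3$. For a clause with indices $i_1,i_2,i_3$, impose $(\alpha_t,i_1)=(0,i_t)$ for $t=1,2,3$, and impose $B((\alpha_1,i_1),(\alpha_2,i_1),(\alpha_3,i_1))$. Designate one occurrence of each variable in layer $0$. Finally, colour the cycle $\mathbb Z/L\mathbb Z$ properly with the colours $1,2,3$ so that $0$ has colour $1$, and give $\alpha_t$ the colour $t+1$.
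\end{proof}

\subsection{Packing}
A \emph{pattern} is a finite graph with a list of oriented edges, its \emph{terminals}, which form an induced matching. The vertices outside the terminals are \emph{inner}. Fix a pattern with two terminals for the equations, and a pattern with three terminals for the $B$-clauses.

\begin{proposition}\label{prop:pack}
One can compute in polynomial time a graph $Y$ with $\sqrt m\cdot2^{O(\sqrt{\log m})}$ vertices, distinct edges $e_p$ of $Y$ for the variables $p$ of $\Psi$, each with an orientation, and subgraphs $F_c$ for the constraints $c$ of $\Psi$, such that the following hold.
\begin{enumerate}
\item $F_c$ is an induced copy of the pattern for $c$. Its terminals are the edges $e_p$ of the variables of $c$, in order.
\item $Y$ is the union of the $F_c$, and an edge that lies in two copies is a terminal of both.
\item Every clique of $Y$ with at least three vertices lies in one of the $F_c$.
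\end{enumerate}
\end{proposition}
\begin{proof}
The \emph{class} of a variable with layer $j$ and index $(a,d)$ is the pair $(j,\|d\|^2)$, where the norm is Euclidean. The \emph{shape} of a constraint lists the classes of its variables and the differences between their indices and the index of its first variable. Since $\|d\|^2\leq s4^s$, there are $2^{O(s)}$ classes and $2^{O(s)}$ shapes. A constraint $c$ is determined by its shape and the index $(a_c,d_c)$ of its first variable.

\smallskip\noindent\emph{Construction.}
A vertex of $Y$ consists of a \emph{part} and a \emph{position} in $\mathbb Z^s$. Each part has a positive integer \emph{slope}. There are two kinds of parts.
\begin{itemize}
\item A class whose layer has colour $\gamma$ has two parts, with slopes $2\gamma-1$ and $2\gamma$. For a variable $p$ of this class with index $(a,d)$, the edge $e_p$ goes from position $a+(2\gamma-1)d$ in the first part to position $a+2\gamma d$ in the second.
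\item A shape has one \emph{private} part for each inner vertex of its pattern. These parts have the slopes $9,10,11,\dots$. A constraint $c$ of this shape places each inner vertex in the corresponding private part, at position $a_c+\lambda d_c$, where $\lambda$ is the slope of that part.
\end{itemize}
Placing the terminals on the edges $e_p$ completes the definition of $F_c$, and $Y$ is the union of these graphs. The slopes are bounded by a constant, so each part contains at most $|W|\cdot2^{O(s)}$ vertices. This gives the bound on the size of $Y$.

Fix a shape and a vertex $v$ of its pattern. All constraints $c$ of this shape put $v$ into the same part, of slope $\lambda_v$ say, at position
\begin{equation}\label{eq:pos}
a_c+\lambda_vd_c+z_v ,
\end{equation}
where $z_v$ does not depend on $c$. Indeed, $z_v=0$ if $v$ is inner, and $z_v=g+\lambda_vh$ if $v$ lies on a terminal whose variable has index $(a_c+g,d_c+h)$. By Lemma~\ref{lem:route}, different vertices of the pattern have different slopes, and hence different parts. It follows that the positions of any two of them determine $(a_c,d_c)$. In the same way, $e_p$ determines $p$.

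\smallskip\noindent\emph{Items 1 and 2.}
An edge of $Y$ without an end in a private part is some $e_p$, and it joins the two parts of one class. An edge with an end in a private part can only come from a constraint of the corresponding shape. The parts of its ends then determine the edge of the pattern, and their positions determine the constraint. This proves item~2. It also shows that if $u,v$ are non-adjacent in the pattern of a shape, then $Y$ has no edges between their parts. This proves item~1.

\smallskip\noindent\emph{Item 3.}
Consider a triangle of $Y$. The edges $e_p$ form a bipartite graph, so one vertex of the triangle lies in the private part of some shape $\tau$ and inner vertex $w$. The two edges at this vertex come from constraints $c,c'$ of shape $\tau$. They are images of edges $wu$ and $wv$ of the pattern, and $u\neq v$ because parts are independent sets. Write $(a,d):=(a_c,d_c)$ and $(a',d'):=(a_{c'},d_{c'})$.

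We claim that the ends of the third edge have positions $a''+\lambda_ud''+z_u$ and $a''+\lambda_vd''+z_v$, for some $a'',d''\in\mathbb Z^s$ such that $d,d',d''$ lie on a common sphere. If $u$ or $v$ is inner, then the third edge comes from a constraint of shape $\tau$. The claim then follows from~\eqref{eq:pos}, with $\|d\|=\|d'\|=\|d''\|$. Otherwise the third edge is some $e_p$, and $uv$ is a terminal to which $\tau$ assigns the class of $p$. Let $(g,h)$ be the index difference that $\tau$ assigns to this terminal, and write the index of $p$ as $(a''+g,d''+h)$. The positions are again as claimed, and $\|d+h\|=\|d'+h\|=\|d''+h\|$.

Comparing positions at the three corners gives
\[
a+\lambda_wd=a'+\lambda_wd',\qquad a+\lambda_ud=a''+\lambda_ud'',\qquad a'+\lambda_vd'=a''+\lambda_vd'',
\]
and therefore
\[
(\lambda_u-\lambda_w)d+(\lambda_w-\lambda_v)d'+(\lambda_v-\lambda_u)d''=0.
\]
The coefficients are non-zero and add up to zero. So one of $d,d',d''$ is a convex combination of the other two with positive weights. On a sphere this forces $d=d'=d''$. Then $a=a'$ and $c=c'$, and the triangle lies in the induced subgraph $F_c$.

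A larger clique contains a triangle, and hence an edge with an end in a private part. This edge lies in only one copy $F_c$. Every triangle through the edge therefore lies in $F_c$, and so does the clique.
\end{proof}

\subsection{The encoding}

\begin{proof}[Proof of Theorem~\ref{thm:henson}]
The tame case is Proposition~\ref{prop:tame}. Let $\Gamma$ be wild, and take injective definitions of $S$ and $H$ in $\Gamma$ from Proposition~\ref{prop:gadgets}. Turn each of them into a pattern. The vertices are all variables of the definition, the terminals are the pairs $x_iy_i$, and two vertices are adjacent unless they lie on different terminals. Every injective solution of the definition induces a subgraph of this pattern.

Apply Lemma~\ref{lem:route} and Proposition~\ref{prop:pack} to the given formula $\theta$. Let $\Phi$ be the instance whose variables are the vertices of $Y$, and which imposes on the vertices of each $F_c$ the quantifier-free part of the corresponding definition. If $f$ is a solution of $\Phi$, then making $p$ true iff $f$ maps $e_p$ to an edge gives a solution of $\Psi$, by the definitions of $S$ and $H$.

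Conversely, take a solution of $\Psi$. For each constraint $c$, choose an injective solution of its definition in which the terminals that are edges are exactly those of the true variables. Let $G_c\subseteq F_c$ be the $K_k$-free graph that it induces, and let $G$ be the union of the $G_c$. By items~1 and~2 of Proposition~\ref{prop:pack}, $G$ induces exactly $G_c$ on the vertices of $F_c$. By item~3, $G$ is $K_k$-free. An embedding of $G$ into $(H_k,E)$ is thus a solution of $\Phi$, and it gives back the chosen solution of $\Psi$. By item~1 of Lemma~\ref{lem:route}, $\Phi$ encodes $\theta$.
\end{proof}

\section{Capacity over Henson graphs}\label{sect:capacity}

\subsection{Covering the triangle-free graphs}
A \emph{selection} from a family of $k$-element sets is a graph obtained by choosing one pair inside each member. The family is a \emph{$k$-system} if any two members share at most one point and every selection is $K_k$-free. In the graph of all pairs covered by a $3$-system, the triangles are exactly the members. Hence a $3$-system is determined by this graph, and the largest $3$-system on $n$ points has $\rs(n)$ members.

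For disjoint sets $A,C$ of pairs, the \emph{subcube} $(A,C)$ consists of the graphs $G$ with $A\subseteq G\subseteq A\cup C$.

\begin{proposition}\label{prop:cover}
In time $2^{O(\rs(n)\ell(n)^2)}$ one can list subcubes $(A,C)$, each with $C$ triangle-free, that together contain all triangle-free graphs on $\{1,\dots,n\}$.
\end{proposition}
\begin{proof}
Write $r:=\rs(n)$ and $\ell:=\ell(n)$. The number $Z_0$ of $3$-systems on $n$ points satisfies
\[
Z_0\leq\sum_{i\leq3r}\binom{n^2}{i}\leq\Bigl(\frac{\mathrm en^2}{3r}\Bigr)^{3r}\leq2^{3r\ell}.
\]
Subfamilies of systems are systems, so we can list all of them in time $Z_0n^{O(1)}$ by adding triples in lexicographic order.

A system $P$ \emph{fits} $(A,C)$ if all pairs covered by $P$ lie in $C$, and the union of $A$ with any selection from $P$ is triangle-free. This can be tested in polynomial time, since a triangle involves at most three members. Let $Z(A,C)$ be the number of systems that fit. If $A$ is triangle-free, then the empty system fits, so $Z(A,C)\geq1$.

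\smallskip\noindent\textbf{Claim.} Every triangle $T$ of $C$ has an edge $e$ with $Z(A+e,C-e)\leq\frac23Z(A,C)$.

\smallskip
A system that fits one of the three subcubes $(A+e,C-e)$ also fits $(A,C)$. Let $\alpha$ be the number of systems that fit $(A,C)$ and have $T$ as a member; these fit none of the three. Let $\beta$ be the number of systems that fit all three. If $P$ fits all three, then it covers no edge of $T$, and $P\cup\{T\}$ is a system that fits $(A,C)$. Hence $\beta\leq\alpha$, and
\[
\sum_{e}Z(A+e,C-e)\leq3\beta+2\bigl(Z(A,C)-\alpha-\beta\bigr)\leq2Z(A,C).
\]
This proves the claim.

\smallskip
Start with $A=\emptyset$ and with $C$ the set of all pairs. While $C$ contains a triangle, find an edge $e$ as in the claim and branch into $(A+e,C-e)$ and $(A,C-e)$. Discard a branch when $A$ contains a triangle, and output the remaining leaves. They contain all triangle-free graphs.

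A step of the first kind multiplies $Z$ by at most $\frac23$, and a step of the second kind does not increase it. So a path to a node that is not discarded has at most $n^2$ steps, of which at most $h:=\lceil6r\ell\rceil$ are of the first kind. The number of such paths of a given length is at most
\[
\sum_{i\leq h}\binom{n^2}{i}\leq\Bigl(\frac{n^2}{r}\Bigr)^h\Bigl(1+\frac r{n^2}\Bigr)^{n^2}\leq2^{h\ell}\,\mathrm e^r=2^{O(r\ell^2)}.
\]
Each node takes time $Z_0n^{O(1)}$.
\end{proof}

\subsection{Upper bounds}

\begin{lemma}\label{lem:cap}
Suppose that for every instance $\Phi$ of $\CSP(\Gamma)$ with at most $n$ variables, $\Sol(\Phi)$ is a union of at most $M$ sets, each closed under $\min$ or under majority. Then $\capa_\Gamma(n)\leq\log_{3/2}M$.
\end{lemma}
\begin{proof}
Let $\Phi$ encode a formula with $m$ clauses on $3m$ distinct variables. Its $3^m$ solutions are the union of the projections of the $M$ sets, and these projections are closed under the same operations. The set $\{100,010,001\}$ is closed under neither operation. So each projection takes at most two values on each clause, and has at most $2^m$ elements. Thus $3^m\leq2^mM$.
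\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rs}(a)]
Fix a kernel and identify the variables accordingly. The injective solutions then correspond to the graphs that satisfy certain 2-clauses and certain conditions on at most three vertices. We count triangle-freeness among the latter. Fix a subcube $(A,C)$ from Proposition~\ref{prop:cover}, restricted to as many points as there are variables left. Any three vertices span at most two pairs of $C$. Within the subcube, every condition therefore involves at most two Boolean unknowns.

We obtain an instance of 2-SAT. It can be solved in polynomial time, and its solution set is closed under majority. This closure persists when the graphs are pulled back to the original variables. The number of choices of kernel and subcube is $n^n2^{O(\rs(n)\ell(n)^2)}$, and by~\eqref{eq:rs} the first factor is absorbed in the second. This gives the algorithm, and Lemma~\ref{lem:cap} gives the bound on the capacity.
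\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rs}(d)]
We first note that a $k$-system on $n$ points has $o(n^2)$ members. In the graph of covered pairs, every $K_k$ has two edges, and hence three vertices, in one member. So this graph has $O(n^{k-1})$ copies of $K_k$. By the graph removal lemma~\cite{EFR}, all of them can be destroyed by deleting $o(n^2)$ edges. The members are edge-disjoint copies of $K_k$, which gives the bound.

Let $R$ consist of the injective $k$-tuples over $H_k$ that are in one of two \emph{states}: either $x_1x_2$ is the only edge, or it is the only non-edge. The reduct $(H_k,R)$ is not degenerate, because every tuple of $R$ contains an edge and a non-edge. The intersection of the two states is not a state, so the reduct is wild.

For a satisfiable instance $\Phi$, the set $\Sol(\Phi)$ consists of the $K_k$-free graphs that put every constraint into one of the two states. Choose a maximal family $P$ of constraints any two of which share at most one variable. Each graph in $\Sol(\Phi)$ gives a vector of states in $\{0,1\}^P$. Suppose that these vectors shatter a subfamily of $P$. Every pair inside a constraint is an edge in one of the two states, so every selection from the subfamily is contained in a graph from $\Sol(\Phi)$. The subfamily is therefore a $k$-system. By the Sauer--Shelah lemma~\cite{Sau}, the number of state vectors is at most $\sum_{i\leq o(n^2)}\binom{n^2}{i}=2^{o(n^2)}$.

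Every constraint shares a pair with a member of $P$, so the state vector determines the states of all constraints. Hence the graphs in $\Sol(\Phi)$ with a given state vector are closed under intersection, and Lemma~\ref{lem:cap} applies.
\end{proof}

\subsection{The relations $D_j$}

\begin{proof}[Proof of Theorem~\ref{thm:rs}(b) and (c)]
By repeating arguments we can express $E=D_1,\dots,D_j$ with $D_j$. Let $\theta$ be a formula with $m$ clauses, and put $t:=\lceil2\sqrt m\rceil$. Take a set $X$ of $t$ variables and $t$ further disjoint sets $K$ of $k-1$ variables, and force each $K$ to be a clique. For $x\in X$ and such a set $K$, call the $k-1$ pairs between $x$ and $K$ a \emph{cell}. There are at least $4m$ cells. In a solution, no cell consists of edges only. Conversely, a graph consisting of the cliques and a proper subset of each cell is $K_k$-free.

Give each variable $p$ of $\theta$ its own cell. Force all its pairs to be edges except for two, $e_p$ and $\bar e_p$, and impose $D_2(e_p,\bar e_p)$. Then exactly one of these two pairs is an edge. For each clause $(p_1,p_2,p_3)$ impose $D_2(\bar e_{p_i},\bar e_{p_{i'}})$ for all $i<i'$. This says that at most one entry of the clause is true.

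It remains to say that at least one entry is true. If $j\geq3$, we use $D_3(e_{p_1},e_{p_2},e_{p_3})$. If $j=2$, we give the clause three pairs $f_1,f_2,f_3$ that cannot all be edges, and impose $D_2(e_{p_i},f_i)$ for each $i$. For $k\geq4$ these pairs come from a new cell whose other pairs are forced to be edges. For $k=3$ they are the pairs of a member of a $3$-system on a separate set of variables, with one member for each clause.

Every solution of $\theta$ gives a $K_k$-free graph satisfying all constraints: make $e_p$ an edge iff $p$ is true, $\bar e_p$ iff $p$ is false, and $f_i$ iff $p_i$ is false, and add only the forced edges. So the instance encodes $\theta$.

Unless $(k,j)=(3,2)$, we have used $kt=O(\sqrt m)$ variables, which proves~(c). If $(k,j)=(3,2)$ and $m\leq\rs(n)\leq n^2/6$, then $n+3t\leq4n$ variables suffice. Hence the capacity at $n$ is at least $\rs(\lfloor n/4\rfloor)$. Restricting a largest $3$-system to a random set of $\lfloor n/4\rfloor$ points shows that this is $\Omega(\rs(n))$, which proves~(b).
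\end{proof}

\section{Reductions over the random graph}\label{sect:random}

A proper vertex colouring is \emph{harmonious} if no two edges receive the same pair of colours. The following is known~\cite{LM}; we include the short argument.

\begin{lemma}\label{lem:harm}
For a graph with $v$ vertices and maximum degree $\Delta\geq1$, a harmonious colouring with $O(\Delta^2\sqrt v)$ colours can be found in polynomial time.
\end{lemma}
\begin{proof}
Put $t:=\lceil\sqrt v\rceil$ and colour greedily. At a vertex $x$, avoid the colours that have been used $t$ times, the colours within distance two of $x$, and the colours that already appear on an edge together with the colour of a neighbour of $x$. This excludes at most $t+\Delta^2+\Delta^2t$ colours and keeps the partial colouring harmonious.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
The tame case is Proposition~\ref{prop:tame}. Let $\Gamma$ be wild and let $\theta$ have $m$ clauses.

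\smallskip\noindent\emph{Step 1: bounded degree.}
Take a pair of variables for each occurrence of a variable in $\theta$. Using Proposition~\ref{prop:gadgets}, impose the injective definition of $H$ for each clause, and that of $S$ between consecutive occurrences of each variable. We obtain an instance $\Phi_0$ over $(\Gamma,E,N)$ with $O(m)$ variables, each in $O(1)$ constraints. It encodes $\theta$, and every solution of $\theta$ comes from an injective solution of $\Phi_0$.

\smallskip\noindent\emph{Step 2: eliminating $E$ and $N$.}
Let $G_N$ be the graph on $(c_1,c_2,c_3,x,y)$ whose only edge is $c_2c_3$, and let $G_E$ have the additional edge $xy$. By Theorem~\ref{thm:BP} and Lemma~\ref{lem:orbit}, the corresponding orbits of $\Aut(\Gamma)$ have injective definitions in $\Gamma$. Add three variables $c_1,c_2,c_3$ to $\Phi_0$. Replace each constraint $E(x,y)$ or $N(x,y)$ by the respective definition on $(c_1,c_2,c_3,x,y)$, and call the result $\Phi_1$.

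An injective solution of $\Phi_0$ extends to one of $\Phi_1$. To see this, add the $c_i$ with $c_2c_3$ as the only new edge, and amalgamate freely with copies of one fixed witness for $G_E$ and one for $G_N$. In these solutions, the set $\nu(z)$ of those $c_i$ that are adjacent to a variable $z$ does not depend on the solution of $\Phi_0$.

Conversely, let $f$ solve $\Phi_1$. We may assume that some constraint was replaced, so the $f(c_i)$ are distinct. Compose $f$ with an automorphism of $\Gamma$ to achieve the following, according to the operations available in Theorem~\ref{thm:BP}.
\begin{itemize}
\item With neither operation, we require nothing.
\item With complementation only, $c_2c_3$ is an edge.
\item With switching only, $c_1$ is isolated.
\item With both, $c_1$ is isolated and $c_2c_3$ is an edge. For this, first complement if $c_1,c_2,c_3$ span an even number of edges, and then switch, which preserves this parity.
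\end{itemize}
In each case, an orbit of injective $5$-tuples contains only one graph that meets the requirement, and $G_E$ and $G_N$ meet it. So the modified $f$ satisfies the replaced constraints, and solves $\Phi_0$.

\smallskip\noindent\emph{Step 3: identifying variables.}
On the variables of $\Phi_1$ other than the $c_i$, join two variables if they appear in a common constraint or form the pair of an occurrence. This auxiliary graph has $O(m)$ vertices and bounded degree. Colour it by Lemma~\ref{lem:harm}, and identify variables that have the same colour and the same value of $\nu$. The resulting instance $\Phi_2$ has $O(\sqrt m)$ variables, and each of its solutions gives one of $\Phi_1$.

In the other direction, take one of the injective solutions of $\Phi_1$ constructed in Step~2. Distinct edges of the auxiliary graph become distinct pairs of variables of $\Phi_2$, and identified variables have the same neighbours among the $c_i$. So there is a graph on the variables of $\Phi_2$ that agrees with the given solution on all edges of the auxiliary graph and on all pairs involving some $c_i$. No two variables of a constraint have been identified. Hence an embedding of this graph into the random graph solves $\Phi_2$.

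Thus $\Phi_2$ and $\theta$ are equisatisfiable. If $\Aut(\Gamma)$ preserves $E$, then Step~2 does not modify $f$, and $\Phi_2$ encodes $\theta$.
\end{proof}

\section{Summary for the homogeneous graphs}\label{sect:summary}

\subsection{Proof of the trichotomy}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
A graph and its complement have the same reducts. Enumerating kernels and graphs shows that $e(\Gamma)\leq2$ in all cases. If $\Gamma$ is wild, then by Theorems~\ref{thm:henson} and~\ref{thm:random} an algorithm with running time $2^{O(n^{2-\varepsilon})}$ would solve 3-SAT in time $2^{m^{1-\varepsilon/2+o(1)}}$. So $e(\Gamma)=2$.

For tame reducts, $e(\Gamma)\leq1$. The same holds over a disjoint union of cliques, where it suffices to enumerate two partitions of the variables: the kernel and the partition into cliques. Finally, by~\cite{BMPP,BP,BK,BW}, either $\CSP(\Gamma)$ is in P, or $\Gamma$ pp-constructs the template of 3-SAT in the sense of~\cite{BOP}. A pp-construction gives a reduction with $O(m)$ variables, so in the second case $e(\Gamma)\geq1$.
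\end{proof}

\subsection{Monochromatic triangles}

\begin{proof}[Proof of Corollary~\ref{cor:mono}]
Call an edge colouring with two colours \emph{good} if no triangle is monochromatic. A graph $G$ has a good colouring iff some triangle-free graph on its vertices contains an edge of every triangle of $G$. This is an instance of the CSP of the ternary relation $E(x,y)\vee E(y,z)\vee E(x,z)$ over $H_3$, so Theorem~\ref{thm:rs}(a) gives the algorithm.

For the lower bound we use a \emph{positive sender}~\cite{BEL,BNR}. This is a finite graph that has a good colouring, with two edges $e,f$ that form an induced matching and have the same colour in every good colouring. We take it as the pattern for equations. For the clause pattern, glue three senders along their edges $f$ to the three edges of a triangle, and take their edges $e$ as terminals. Apart from the central triangle, every triangle of this graph lies in one sender. So a colouring of the terminals extends to a good colouring iff it is not constant.

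Apply Proposition~\ref{prop:pack} with $B$ the not-all-equal relation. A good colouring of $Y$ gives a solution of $\Psi$. Conversely, a solution of $\Psi$ extends to a good colouring of each $F_c$. These colourings are compatible by item~2, and their union is good by item~3. Since $Y$ has $m^{1/2+o(1)}$ vertices, the bound follows.
\end{proof}

\subsection{Discussion}\label{sect:discussion}
If SH fails, then for every fixed $r$ there is an $\varepsilon>0$ such that $r$-SAT with $v$ variables can be solved in time $2^{O(v^{1-\varepsilon})}$~\cite[Sections 2 and 3]{BDF}. Once the kernel is fixed, an instance over a Henson graph or the random graph is an instance of $r$-SAT with at most $\binom n2$ variables, where $r$ depends only on $\Gamma$. Hence $e(\Gamma)<2$. This proves the equivalence stated after Corollary~\ref{cor:main}.

Under SH, the exponent is not determined by the polymorphism clone. Let $\Gamma$ be the reduct of $(H_k,E)$ with the relations $E$, $N$, and $x=y\vee u=v$. Its graph families are closed under intersection, so it is tame. The third relation is preserved only by essentially unary operations, and those that preserve $E$ and $N$ also preserve $H$. Thus $\Gamma$ and the wild reduct $(\Gamma,H)$ have the same polymorphisms, and both have NP-complete CSPs. Their exponents are $1$ and $2$.

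\section{Outlook}\label{sect:outlook}

Two questions about the capacity remain open. The first is whether the capacity of $(H_3,D_2)$ is $\Theta(\rs(n))$, that is, whether the factor $\ell(n)^2$ can be removed. The second is to characterize the wild reducts of Henson graphs whose capacity is $\Theta(n^2)$. Beyond graphs, it is natural to consider the class singled out in~\cite{BMPP}, the reducts of finitely bounded homogeneous structures with free amalgamation. Assuming SH, is the exponent of every such reduct an integer?

\end{document}
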